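# Power-Law Convergence of Iterative Shrinkage/Thresholding With Overcomplete Wavelet Frames

Claude

*Autonomous unpublished manuscript*

***Abstract*—We study how fast the subband adaptive iterative shrinkage/thresholding algorithm (SISTA), started from zero, converges on long noisy signals when the frame is overcomplete. We treat bounded one-dimensional signals, white Gaussian noise and finite impulse response filters, and measure expected errors per sample. If the taps of the frame are algebraic numbers, the classical $O(1/k)$ bound on the excess cost improves to $O(k^{-1-\gamma})$ for some $\gamma>0$, and the squared coefficient error is $O(k^{-\gamma})$, uniformly in the signal length. For the undecimated Haar Parseval frame with at least two stages, we also prove power-law lower bounds, for every blur, signal and admissible choice of steps. For suitable signals, the exponent is arbitrarily small. For every frame, the exponent of the time-domain error exceeds that of the coefficient error by at least one and at most two. Finally, without the arithmetic hypothesis, the length-independent rate can be arbitrarily slow.**

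***Index Terms*—Convergence rate, deconvolution, overcomplete frame, subband adaptive, thresholding, undecimated wavelet transform.**

## I. Introduction

Iterative shrinkage/thresholding is a standard way to solve wavelet regularized inverse problems [2]. Bayram and Selesnick [1], extending work of Vonesch and Unser [3], showed how to give each subband its own step, and expressed the asymptotic rate as a spectral radius. Their rate analysis assumes a unique minimizer, and they point out that this may exclude overcomplete frames [1, Footnote 5]. In an experiment with such a frame, they also saw the coefficients and the reconstructed signal behave differently, and suggested that the late iterations move mostly in the null space of the synthesis operator. In this paper, we ask what the rate is in the overcomplete case when it must hold for signals of every length.

Let us fix the setting. The frame consists of the atoms $f_{j,m}(n)=f_j(n-p_jm)$, where $1\le j\le J$, $m\in\mathbb Z$, the $p_j$ are positive integers, and the $f_j$ are real finite impulse response (FIR) filters. We abbreviate $(j,m)$ to $i$ and write $T\mathbf c=\sum_i c_if_i$. The blur $H$ is a nonzero real FIR filter, possibly the identity. Set $K=HT$ and $a_i=Hf_i$. For a bounded signal $x$ and $\sigma>0$, we observe

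$$y(n)=(Hx)(n)+\sigma\xi(n),\qquad 1\le n\le N,$$

with independent standard Gaussian $\xi(n)$, and we extend $y$ by zero. For $\lambda>0$, the cost is

$$\Phi(\mathbf c)=\tfrac12\|y-K\mathbf c\|^2+\lambda\|\mathbf c\|_1 .$$

Unmarked norms are Euclidean. Let $\Lambda$ be diagonal, with entries $\alpha_i>0$ that depend only on the subband. We assume throughout that the steps are *admissible*, meaning $\Lambda\succeq K^*K$.

*Algorithm 1 (SISTA):* Set $\mathbf c^0=0$. For $k=0,1,\dots$,

1) compute $\mathbf b=\mathbf c^k+\Lambda^{-1}K^*(y-K\mathbf c^k)$;
2) set $c_i^{k+1}=\operatorname{sgn}(b_i)\max\{|b_i|-\lambda/\alpha_i,0\}$.

The iterates converge to a minimizer [1], [2], which we denote by $\mathbf c^*$. Put $\mathbf d^k=\mathbf c^k-\mathbf c^*$ and $G_k=\Phi(\mathbf c^k)-\Phi(\mathbf c^*)$. The errors per sample are

$$E_c(k,N)=\frac{\mathbb E\|\mathbf d^k\|^2}{N},\qquad E_x(k,N)=\frac{\mathbb E\|T\mathbf d^k\|^2}{N},\qquad E_\Phi(k,N)=\frac{\mathbb E\,G_k}{N}.$$

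When $N$ is omitted, the supremum over $N$ is meant. The letter $C$ denotes positive constants that may change from line to line. They may depend on the filters, $\Lambda$, $\lambda$, $\sigma$ and a bound on $\|x\|_\infty$, but never on $k$ or $N$.

**Theorem 1:** Suppose the taps of $f_1,\dots,f_J$ are algebraic numbers. For every bounded $x$ there is $\gamma>0$ such that, for all $k\ge1$,

$$E_c(k)\le Ck^{-\gamma},\qquad E_\Phi(k)+E_x(k)\le Ck^{-1-\gamma}.$$

The minimizer need not be unique or sparse, and the taps of the blur are arbitrary. The theorem covers every frame with floating point taps, including the double-density frame tabulated in [1].

Our main result is that power laws cannot be avoided, even for a very common frame. The $D$-stage undecimated Haar frame [4], normalized as a Parseval frame, consists of all integer shifts of

$$\psi_j=2^{-j}\big(1_{[0,2^{j-1})}-1_{[2^{j-1},2^j)}\big)\quad(1\le j\le D),\qquad \varphi=2^{-D}1_{[0,2^D)}.$$

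**Theorem 2:** Take this frame with $D\ge2$, and fix any $H,\lambda,\sigma$ and any admissible steps.

(i) For every bounded $x$ there is $\Gamma<\infty$ such that, for all $k\ge1$ and all $N\ge N_0(k)$,

$$E_c(k,N)\ge k^{-\Gamma}/C,\qquad E_\Phi(k,N)\ge k^{-1-\Gamma}/C. \tag{1}$$

(ii) For every $\Gamma>0$ there is a bounded $x$ for which (1) holds, with $C$ depending on $\Gamma$.

(iii) For every bounded $x$, every $\mathcal L\ge1$ and all $N\ge N_0(\mathcal L)$, any $\mathcal L$-Lipschitz map $\mathcal A$ from observations to coefficients satisfies

$$N^{-1}\,\mathbb E\operatorname{dist}\big(\mathcal A(y),\arg\min\Phi\big)^2\ge\mathcal L^{-C}/C.$$

Thus, for this frame, the $O(1/k)$ bound always improves by a power of $k$, but no fixed power works for all bounded signals. This is so even for denoising, where all nonzero singular values of $K$ equal one.

Part (iii) gives a power-law lower bound for any iteration that is nonexpansive in its state and Lipschitz in $y$, since then $\mathcal L=O(k)$. Douglas–Rachford splitting with a fixed parameter is an example. We make no such claim for FISTA [5] or TwIST [6].

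The next result addresses the experiment in [1]. Let $\gamma_c\in[0,\infty]$ be the supremum of those $\gamma$ for which $E_c(k)=O(k^{-\gamma})$. Define $\gamma_x$ in the same way from $E_x$.

**Theorem 3:** For arbitrary real taps, $\gamma_c+1\le\gamma_x\le\gamma_c+2$.

Last, Theorem 1 does need a hypothesis on the taps. Here $\delta_n$ is the unit impulse at $n$.

**Theorem 4:** Take $H=I$, $x=0$, $\lambda=\sigma=1$, $\alpha_i=14$, and the frame of all integer shifts of $\delta_0$ and $(\delta_0-\frac34\delta_1)/\tau$. For any positive sequence $\epsilon_k\to0$, there is a residual set of $\tau\in(\frac12,\frac34)$ for which $E_c(k)>\epsilon_k$ infinitely often.

### A. Prior Work

Beck and Teboulle [5] give the $O(1/k)$ bound. For a fixed observation, linear convergence was proved by Bredies and Lorenz [7] under additional hypotheses, and more generally by Garrigos, Rosasco and Villa [8]. Bolte *et al.* [9] bound the linear rate in terms of a Hoffman constant, and Section IV uses this approach on short segments. These rates depend on the instance and are not asserted to be uniform in $N$. Theorem 2 shows that no uniform linear rate exists, even on average.

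Tao, Boley and Zhang [10] identified a regime in which the iterates drift by constant steps. Lu and Yang [11] relate a similar phase in linear programming to near degeneracy. We show that a fixed wavelet frame produces such phases at every time scale, and we bound how often.

Chizat [12] obtains power laws for dictionaries indexed by a continuum, where atoms can be arbitrarily close to each other. Agarwal, Negahban and Wainwright [13] obtain fast rates under restricted strong convexity, which we do not assume. The smoothed analysis of Li and Singer [14] perturbs the matrix and concerns the regularization path. Here only the observation is random. We are not aware of earlier length-independent power laws for noisy data and a fixed overcomplete filter bank.

Several ideas are borrowed. That rare regions can govern a disordered system goes back to Griffiths [15]. The exponential weights of Section III follow Davies [16], and the use of algebraic conjugates follows Garsia [17]. The recursion in Section VII is a beta-encoder [18].

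### B. Outline

Section II describes the mechanism and collects standard inequalities. Section III shows that SISTA splits into problems on short segments that never interact. Theorems 1–4 are proved in Sections IV–VII, in that order. Section VIII concludes the paper.

## II. Near Ties and Rate of Convergence

Consider one sample and two atoms, with $K=[\,1\ \ 1-\epsilon\,]$, $y=3$, $\lambda=1$ and $\alpha_i=2$. The minimizer is $(2,0)$, but for small $\epsilon$ the first iterate is close to $(1,1)$. While both entries are positive, $c_2-(1-\epsilon)c_1$ decreases by exactly $\epsilon/2$ per iteration. The algorithm therefore drifts along the null space for a time of order $1/\epsilon$.

In a fixed frame, two atoms cannot be tied arbitrarily closely, but two combinations of $\ell$ atoms can. Suppose a tie within $e^{-a\ell}$ occurs with probability $e^{-a'\ell}$. We then expect a fraction $k^{-a'/a}$ of the signal to be unresolved at iteration $k$. This is only a guide to the proofs that follow.

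We now list the facts we need. They remain valid when the coefficients are restricted to a subset of the indices.

A vector $\mathbf c^*$ is a minimizer if and only if $r^*=y-K\mathbf c^*$ and $\eta=K^*r^*$ satisfy $|\eta_i|\le\lambda$ and $\eta_ic_i^*=\lambda|c_i^*|$ for all $i$. In that case,

$$\Phi(\mathbf c)-\Phi(\mathbf c^*)=\tfrac12\|K(\mathbf c-\mathbf c^*)\|^2+\sum_i\big(\lambda|c_i|-\eta_ic_i\big). \tag{2}$$

We call $\lambda-|\eta_i|$ the *slack* at $i$. By (2), all minimizers have the same residual and vanish where the slack is positive.

Set $\|\mathbf c\|_\Lambda^2=\langle\Lambda\mathbf c,\mathbf c\rangle$. After rescaling the variables, [5, Lemma 2.3] gives, for every $\mathbf u$,

$$2\big(\Phi(\mathbf c^{k+1})-\Phi(\mathbf u)\big)\le\|\mathbf c^k-\mathbf u\|_\Lambda^2-\|\mathbf c^{k+1}-\mathbf u\|_\Lambda^2 .$$

Hence $G_k$ and the $\Lambda$-distance to any minimizer are nonincreasing, and

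$$\|\mathbf c^{k+1}-\mathbf c^k\|_\Lambda^2\le2G_k,\qquad 2\sum_{j>k}G_j\le\|\mathbf d^k\|_\Lambda^2 . \tag{3}$$

With $Y=\|y\|$ we have $\Phi(\mathbf c^*)\le\Phi(0)=Y^2/2$, and so

$$\|r^*\|\le Y,\qquad \|\mathbf d^k\|\le CY^2,\qquad G_k\le\min\{Y^2/2,\ CY^4/k\}. \tag{4}$$

Finally, let $\nu$ be the order of the filter $H$. If $f$ is supported on $\ell$ consecutive samples, then

$$\|f\|\le C\ell^\nu\|Hf\|. \tag{5}$$

To see this, factor $H$ into first order filters over $\mathbb C$. Invert each factor recursively, starting from the end of the support that makes the multiplier at most one in modulus. Each factor costs at most $C\ell$.

## III. Decomposition of SISTA Into Segments

Choose a constant $L$ and positions $n_i$ so that $f_i$ and $a_i$ are supported in $[n_i,n_i+L]$, with at most $J$ indices at each position. For $q\in\mathbb Z$, set

$$X_q(y)^2=\sum_n\frac{y(n)^2}{(1+|n-q|)^2}.$$

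*Proposition 1:* There is $\epsilon_0>0$, depending only on $K,\Lambda,\lambda$, with the following property. Suppose $y$ is finitely supported and $X_q(y)<\epsilon_0$. Then, for every $k$ and every $i$ with $q-L\le n_i\le q$,

$$c_i^k=0,\qquad|\langle a_i,y-K\mathbf c^k\rangle|\le\lambda/2 .$$

The proof rests on a weighted inequality for one iteration. Let $\theta=\theta_\rho$ multiply sample $n$ by $e^{-|n-q|/(2\rho)}$, and coefficient $i$ by $e^{-|n_i-q|/(2\rho)}$.

*Lemma 1:* There is $\rho_0\ge1$ such that, for $\rho\ge\rho_0$,

$$\|\theta\mathbf c^{k+1}\|_\Lambda^2+2\lambda\|\theta^2\mathbf c^{k+1}\|_1\le(1+C\rho^{-2})\|\theta\mathbf c^k\|_\Lambda^2+C\|\theta y\|^2 .$$

*Proof:* Thresholding gives $\alpha_i|c_i^{k+1}|^2+2\lambda|c_i^{k+1}|\le\alpha_ib_i^2$. The left side is therefore at most $\|\theta\mathbf b\|_\Lambda^2$.

Put $K_\pm=\theta^{\pm1}K\theta^{\mp1}$. Since $K$ is banded, $\|K_\pm-K\|\le C/\rho$. With $r=y-K\mathbf c^k$,

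$$\|\theta\mathbf b\|_\Lambda^2=\|\theta\mathbf c^k\|_\Lambda^2+2\langle K_-\theta\mathbf c^k,\theta r\rangle+\|\Lambda^{-1/2}K_-^*\theta r\|^2 .$$

By admissibility, the last term is at most $\frac32\|\theta r\|^2$ for large $\rho$. Because $K_+\theta\mathbf c^k=\theta y-\theta r$, the middle term is at most

$$-2\|\theta r\|^2+2\|\theta r\|\big(\|\theta y\|+C\rho^{-1}\|\theta\mathbf c^k\|\big).$$

Maximizing the sum over $\|\theta r\|$ gives the claim. ∎

*Proof of Prop. 1:* Define $m_k=\max_{\rho\ge\rho_0}\rho^{-2}\|\theta_\rho\mathbf c^k\|_\Lambda$. The maximum exists because $\mathbf c^k$ is finitely supported. We show by induction that $m_k\le\epsilon_0$.

Suppose $m_k\le\epsilon_0<m:=m_{k+1}$, and let $\rho$ attain $m$. In the sum $\|\theta_\rho\mathbf c^{k+1}\|_\Lambda^2=m^2\rho^4$, the indices with $|n_i-q|>8\rho$ contribute at most

$$e^{-4}\|\theta_{2\rho}\mathbf c^{k+1}\|_\Lambda^2\le16e^{-4}m^2\rho^4<\tfrac12m^2\rho^4 .$$

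The remaining indices satisfy $|c_i^{k+1}|\le Cm\rho^2$. It follows that $\|\theta_\rho^2\mathbf c^{k+1}\|_1\ge m\rho^2/C$. Also $\|\theta_\rho y\|^2\le C\rho^2X_q^2$. Lemma 1 now gives

$$m^2\rho^4+m\rho^2/C\le\epsilon_0^2\rho^4+C\epsilon_0^2\rho^2 ,$$

which is impossible if $\epsilon_0$ is small.

Thus all samples and coefficients within distance $2L$ of $q$ are at most $C\epsilon_0$ in magnitude, at every iteration. For small $\epsilon_0$ this gives the second assertion. The first then follows from $\mathbf c^0=0$. ∎

Call $q$ *quiet* if $X_q<\epsilon_0$. All points far enough from $[1,N]$ are quiet. For quiet $q<q'$, consider the indices

$$P(q,q')=\{i:\ q<n_i<q'-L\}.$$

Their atoms lie in $(q,q')$, and every other atom that meets this interval keeps a zero coefficient. On $P(q,q')$, the iterates are therefore exactly those of SISTA for the finite problem with these indices and the data on $(q,q')$. The separating indices have slack at least $\lambda/2$. Hence every minimizer of $\Phi$ restricts to a minimizer of this finite problem.

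When $q,q'$ are consecutive quiet points, we call this finite problem a *segment*. Its length is $\ell=q'-q$, and $Y$ denotes the norm of its data. Each of $\|\mathbf d^k\|^2$, $\|T\mathbf d^k\|^2$ and $G_k$ is the sum of its values on the segments with $Y>0$.

*Proposition 2:* There is $\beta_0>0$ such that, for every $p\ge0$,

$$\mathbb E\sum_{\text{segments with }Y>0}(1+Y)^pe^{\beta_0\ell}\le C_pN .$$

*Proof:* Fix $q$. By Markov's inequality, the samples farther than a large constant from $q$ contribute at most $\epsilon_0^2/8$ to $X_q^2$ with probability at least $1/2$. Independently, the nearer samples contribute at most $\epsilon_0^2/8$ with probability bounded below. Hence $\mathbb E(\epsilon_0-X_q)_+\ge1/C$, uniformly in $q$ and $N$.

Let $F$ be the sum of $(\epsilon_0-X_q)_+$ over $m$ consecutive points. Each $X_q$ is a norm, and $\sum_qX_q(y)^2\le3\|y\|^2$. So $F$ is $\sqrt{3m}$-Lipschitz in $y$. Gaussian concentration [19, Thm. 5.6] gives

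$$\Pr(F=0)\le\exp\!\big(-(\mathbb EF)^2/(6m\sigma^2)\big)\le e^{-m/C}.$$

If none of the $m$ points is quiet, then $F=0$. The length of the segment containing a given sample $n$ therefore has a uniformly exponential tail.

Every segment with $Y>0$ contains some $n\in[1,N]$. If its length is $\ell$, then $Y^2\le\sum_{|n'-n|\le\ell}y(n')^2$, and the moments of this sum grow polynomially in $\ell$. Apply the Cauchy–Schwarz inequality and sum over $\ell$ and $n$. ∎

## IV. An Upper Bound for Frames With Algebraic Taps

We use the following form of Hoffman's bound [20, Thm. 10.5]. Let $Q$ have $m$ columns, and suppose the inverses of its nonsingular submatrices have entries at most $\chi$ in magnitude. If $Qu\le t$, and the system $Qu'\le t'$ is feasible, then it has a solution with $\|u-u'\|_\infty\le m\chi\|t-t'\|_\infty$.

*Proof of Theorem 1:* Work on one segment. Let $Q$ be the matrix of the following system in the variables $(\mathbf c,\mathbf u)$:

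$$T\mathbf c\le t_1,\qquad -T\mathbf c\le-t_1,\qquad \pm\mathbf c-\mathbf u\le0,\qquad \sum_iu_i\le t_2 .$$

It has at most $C\ell$ columns. All its rows but one have a bounded number of nonzero entries.

After multiplication by a fixed integer, the entries of $Q$ belong to a fixed finite set of algebraic integers in a number field. By Hadamard's inequality, every minor and each of its conjugates is at most $e^{C\ell}$ in magnitude. The product of the conjugates of a nonzero minor is a nonzero integer. So every nonzero minor is at least $e^{-C\ell}$ in magnitude, and Cramer's rule gives $\chi\le e^{C\ell}$.

The pair $(\mathbf c^k,|\mathbf c^k|)$ solves the system for $(t_1,t_2)=(T\mathbf c^k,\|\mathbf c^k\|_1)$. For $(t_1,t_2)=(T\mathbf c^*,\|\mathbf c^*\|_1)$, the system is feasible and its solutions give minimizers. Hence some minimizer $\mathbf c'$ satisfies

$$\|\mathbf c^k-\mathbf c'\|\le e^{C\ell}\Big(\|T\mathbf d^k\|+\big|\|\mathbf c^k\|_1-\|\mathbf c^*\|_1\big|\Big).$$

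By (2) and (5), $\|T\mathbf d^k\|\le C\ell^\nu\sqrt{G_k}$. Moreover,

$$\lambda\big(\|\mathbf c^k\|_1-\|\mathbf c^*\|_1\big)=G_k+\langle r^*,K\mathbf d^k\rangle-\tfrac12\|K\mathbf d^k\|^2 ,$$

which is at most $CY\sqrt{G_k}$ in magnitude by (2) and (4). Since the distance to $\mathbf c'$ does not increase, $\|\mathbf d^k\|_\Lambda\le2\|\mathbf c^k-\mathbf c'\|_\Lambda$. Using (4) again, we obtain for $0<\gamma\le1$

$$\|\mathbf d^k\|^2\le C(1+Y)^6\min\{1,e^{C\ell}/k\}\le C(1+Y)^6e^{C\gamma\ell}k^{-\gamma}.$$

Next, (2), (3) and (5) give, for arbitrary real taps and $j\ge2k$,

$$G_j+\|T\mathbf d^j\|^2\le C\ell^{2\nu}\|\mathbf d^k\|^2/k . \tag{6}$$

Choose $\gamma$ with $C\gamma<\beta_0$, and sum over the segments using Prop. 2. ∎

## V. A Lower Bound for the Undecimated Haar Frame

In this section, $b=2^D-1\ge3$, $\ell$ is a large integer, and $\epsilon=b^{-\ell}$. Constants do not depend on $\ell$.

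We first construct a residual whose slacks decay exponentially towards its center. We then show that the data at its two ends decide which of two central atoms the minimizer uses. SISTA cannot tell the two cases apart within $1/\epsilon$ iterations.

### A. A Residual With Exponentially Small Slacks

*Proposition 3:* There are an interval $I$ with $\ell\le|I|\le C\ell$, a set $S$ of $|I|-1$ indices whose atoms $f_i$ lie in $I$, two indices $i_\pm\in S$, and a sequence $r$ supported within distance $C$ of $I$, with the following properties. Write $S_\pm=S\setminus\{i_\mp\}$ and $\zeta_i=\lambda-|\langle a_i,r\rangle|$.

(a) We have $\zeta_i=0$ on $S$, $\zeta_i\ge\epsilon/C$ off $S$, and $\langle a_{i_\pm},r\rangle=\lambda$.

(b) If $\mathbf c$ is supported on $S_+$ or on $S_-$, then $\|\mathbf c\|\le C\|T\mathbf c\|$.

(c) Some $\mathbf v^0$ supported on $S$ has $v^0_{i_\pm}=\pm1$, $\|\mathbf v^0\|\le C$ and $\|T\mathbf v^0\|\le C\epsilon$. The distance from $f_{i_+}$ to the span of $\{f_i\}_{i\in S_-}$ is at least $\epsilon/C$.

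(d) If $e$ is orthogonal to $\{a_i\}_{i\in S_+}$ or to $\{a_i\}_{i\in S_-}$, then $|\langle a_i,e\rangle|\le C\zeta_i\|e\|$ for all $i\notin S$.

(e) Some $x'$ supported in $I$ has $\|x'\|_\infty\le C$ and $\|r-Hx'\|\le C$.

*Proof:* Choose a power of two $M\ge2^{D+1}$ such that $H(z)\ne0$ whenever $z^M=-1$. This is possible because these sets of roots are disjoint for different powers of two. Define the blocks

$$I_0=(0,M),\qquad I_m=[mM,(m+1)M),\qquad I_{-m}=M-I_m\qquad(1\le m\le\ell),$$

and let $I$ be their union. Put $t_m=2^{-D}b^{|m|-\ell}$ and

$$g(n)=(-1)^m\big(2\cdot1_{\{n\text{ odd}\}}-t_m\big)\quad(n\in I_m),\qquad g=0\ \text{ outside }I .$$

*Step 1: the frame coefficients of $g$.* An atom meets at most two blocks. Up to translation, reflection and sign, a junction between two blocks has the form $g=g^\circ+tg'$, where

$$g^\circ(n)=\begin{cases}2\cdot1_{\{n\text{ odd}\}},&n<0\\-2\cdot1_{\{n\text{ odd}\}},&n\ge0,\end{cases}\qquad g'(n)=\begin{cases}-1,&n<0\\ b,&n\ge0 .\end{cases}$$

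Here $t$ belongs to the inner block, and $bt\le2^{-D}$.

For every atom $f$, we have $\|f\|_1=1$ and $\langle f,g^\circ\rangle\in2^{1-D}\mathbb Z\cap[-1,1]$. If $|\langle f,g^\circ\rangle|<1$, then $|\langle f,g\rangle|\le1-2^{-D}$. Otherwise $s=\langle f,g^\circ\rangle=\pm1$ and $|\langle f,g\rangle|=1+ts\langle f,g'\rangle$. There are three such cases.

- For a shift of $\psi_1$, the number $s\langle f,g'\rangle$ is zero inside a block, and equals $-(1+b)/2$ across the junction.
- For a shift of $\psi_j$ with $j\ge2$, the odd sites of its first half must be negative and those of its second half positive. Then $s=1$ and $\langle f,g'\rangle<0$.
- For a shift of $\varphi$, either the support lies in $n\ge0$ and $s\langle f,g'\rangle=-b$, or it lies in $n\le0$ and $s=1$. In the second case $\langle f,g'\rangle=-1$, unless the support ends at $0$. Then $\langle f,g'\rangle=2^{-D}(-b+b)=0$.

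At an outer end of $I$, both $g^\circ$ and $g'$ vanish for $n\ge0$. There the second case does not arise, and $s\langle f,g'\rangle<0$ except for shifts of $\psi_1$ inside the block.

Consequently, $|\langle f_i,g\rangle|=1$ exactly on the following set $S$. It contains the shifts of $\psi_1$ that lie inside a block. For $1\le|m|\le\ell$, it also contains the lowpass atom $\varphi^{(m)}$ with one sample in $I_m$ and $b$ samples in the adjacent inner block. Thus $|S|=|I|-1$. Since $\langle f,g'\rangle\in2^{-D}\mathbb Z$, we also have

$$1-|\langle f_i,g\rangle|\ge t_m/C\quad\text{if } i\notin S\text{ and }f_i\text{ meets }I_m . \tag{7}$$

Let $i_\pm$ be the indices of $\varphi^{(\pm1)}$. Both atoms have inner product $+1$ with $g$.

*Step 2: the blur.* Let $g^{\rm per}(n)=2(-1)^{\lfloor n/M\rfloor}1_{\{n\text{ odd}\}}$. This sequence changes sign under a shift by $M$. By the choice of $M$, both $H$ and $H^*$ are invertible on such sequences. Solve $H^*r^{\rm per}=\lambda g^{\rm per}$ and $Hx^{\rm per}=r^{\rm per}$ among them. Then

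$$\lambda g-H^*(r^{\rm per}1_I)=h_-+h_+,\qquad|h_\pm(n)|\le Ce^{-|n-n_\pm|/C},$$

where $h_\pm$ are finitely supported and $n_-<n_+$ are the endpoints of $I$.

By partial fractions, $H^*u_+=\delta_0$ has a real solution of the form

$$u_+(n)=1_{\{n\ge0\}}\sum_z\pi_z(n)z^n+O(e^{-|n|/C}).$$

Here $z$ runs over the zeros of the transfer function of $H^*$ on the unit circle. Each $\pi_z$ is a polynomial of degree less than the multiplicity $\nu_z$ of the zero. Because $h_+$ decays exponentially, $(u_+*h_+)(n_++n)$ has the same form, with polynomial coefficients bounded independently of $\ell$. Likewise, there is a solution $u_-$ whose nondecaying part lies on the left. The sequence

$$\tilde r=r^{\rm per}1_I+u_+*h_++u_-*h_-$$

satisfies $H^*\tilde r=\lambda g$.

Obtain $r$ by multiplying $\tilde r$ by a fixed smooth function of $\operatorname{dist}(n,I)/R_0$ that equals one on $[0,1]$ and zero on $[2,\infty)$. On sequences modulated by $z^n$, the operator $H^*$ contains a difference of order $\nu_z$. On the transition region, it therefore reduces each tapered polynomial term to $O(R_0^{\nu_z-1}R_0^{-\nu_z})$. So, for large $R_0$, the sequence $H^*r-\lambda g$ vanishes within $R_0/2$ of $I$ and is $O(1/R_0)$ elsewhere.

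Fix a large constant $R_0$. Then $\langle a_i,r\rangle=\lambda\langle f_i,g\rangle$ when $f_i$ meets $I$, and $\zeta_i\ge\lambda/2$ otherwise. With Step 1, this proves (a). Since $\|r-r^{\rm per}1_I\|\le C$, part (e) holds with $x'=x^{\rm per}1_I$.

*Step 3: linear algebra on $S$.* The shifts of $\psi_1$ in $S$ form a basis for the sequences on $I$ that sum to zero on every block. This basis is uniformly well conditioned, because the blocks have bounded length. The block sums of $2^D\varphi^{(m)}$ are $1$ on $I_m$ and $b$ on the adjacent inner block.

Once $\varphi^{(1)}$ or $\varphi^{(-1)}$ is removed, the entries $b$ of this block sum matrix lie in distinct rows, and so do the entries $1$. Its smallest singular value is then at least $b-1$. Hence $\|T\mathbf c\|$ controls the lowpass coefficients, and then the remaining ones. This proves (b).

For (c), give $\varphi^{(m)}$ the coefficient $\operatorname{sgn}(m)(-b)^{1-|m|}$. All block sums cancel, except those on $I_{\pm\ell}$, which are $O(\epsilon)$. Choose the remaining coefficients to make $T\mathbf v^0$ constant on each block. They are $O(b^{-|m|})$ on $I_m$, so $\mathbf v^0$ has the required properties.

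For the distance bound, take the sequence equal to $(-b)^{m-\ell}$ on $I_m$ for $m\ge1$, and zero elsewhere. It has bounded norm and is orthogonal to $\{f_i\}_{i\in S_-}$. Its inner product with $f_{i_+}$ has magnitude $2^{-D}b\epsilon$.

In (d), orthogonality makes $H^*e$ constant on each block. Its value is divided by $-b$ at each inward junction, except the one whose lowpass atom was removed. Every block is still linked to an end of $I$, so $|H^*e|\le Ct_m\|e\|$ on $I_m$. For atoms meeting $I$, the claim follows from (7). For the others it follows from $\zeta_i\ge\lambda/2$. ∎

### B. Two Observations That SISTA Does Not Distinguish

Let $V$ be the span of $\{a_i\}_{i\in S_-}$. Write the component of $a_{i_+}$ orthogonal to $V$ as $\epsilon'w$, with $\|w\|=1$ and $\epsilon'>0$. By Prop. 3(c) and (5),

$$\epsilon\ell^{-\nu}/C\le\epsilon'\le C\epsilon .$$

There is $\mathbf v$ supported on $S$ with $v_{i_+}=1$ and $K\mathbf v=\epsilon'w$. By Prop. 3(b) and (5), $\|\mathbf v-\mathbf v^0\|\le C\ell^\nu\epsilon$. Thus $v_{i_-}\to-1$ as $\ell\to\infty$, and $\|\mathbf v\|\le C_v$ for a constant $C_v$.

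Fix an amplitude $A\ge1$. From now on, constants may depend on $A$ unless that dependence is displayed. Let $s_i=\operatorname{sgn}\langle a_i,r\rangle$. Define $\mathbf c^\circ$, supported on $S_-$, by $c^\circ_{i_-}=2A$ and $c_i^\circ=(4C_v+3)As_i$ at the other indices.

Let the *core* be the smallest interval containing $I$, the supports of $r$ and $Hx'$, and the intervals $[n_i,n_i+L]$ for $i\in S$. Extend it by $2R$ samples on each side to obtain the *window* $\Omega$. The constant $R$ will be chosen later. For $\kappa>0$, put

$$\mathcal Z=\big\{K\mathbf u+e:\ \operatorname{supp}\mathbf u\subseteq S_-,\ \|\mathbf u\|_\infty\le A,\ e\in\mathbb R^\Omega,\ e\perp V,\ \|e\|\le\kappa/2\big\}.$$

Each $z\in\mathcal Z$ gives two observations,

$$y_\pm=r+K\mathbf c^\circ+z\pm\kappa w . \tag{8}$$

*Proposition 4:* There is $\kappa_0>0$ such that the following holds for large $\ell$ and $\sqrt\epsilon\le\kappa\le\kappa_0/\ell$. Restrict the coefficients to any finite set $P\supseteq S$, and let $z\in\mathcal Z$.

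(a) The problems with data $y_\pm$ have unique minimizers $\mathbf c_\pm$, whose entries at $i_-$ differ by at least $1$.

(b) For $k\le1/\epsilon$, the $k$th SISTA iterates for $y_+$ and $y_-$ differ in norm by at most $1/2$.

(c) For either sign, any $\mathbf c$ with $\|\mathbf c-\mathbf c_\pm\|\ge1/4$ has excess cost at least $\kappa\epsilon\ell^{-2\nu}/C$.

*Proof:* (a) Write $z=K\mathbf u+e$ and set $\mathbf c_-=\mathbf c^\circ+\mathbf u$. This vector has the signs $s_i$ on $S_-$. Its residual for $y_-$ is $r+e_-$, where $e_-=e-\kappa w\perp V$. The correlations on $S_-$ are thus $\lambda s_i$.

By Prop. 3(d), the slack off $S$ is at least $\zeta_i/2$. At $i_+$ we have $\langle a_{i_+},e_-\rangle=\epsilon'\langle w,e_-\rangle\le-\kappa\epsilon'/2$, so the slack there is at least $\kappa\epsilon'/2$. Hence $\mathbf c_-$ is a minimizer.

Next choose $\mu\in[A/2,4A]$ so that $\mathbf c_-+\mu\mathbf v$ vanishes at $i_-$. Then

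$$y_+=r+K(\mathbf c_-+\mu\mathbf v)+e_1,\qquad e_1=e+(\kappa-\mu\epsilon')w\perp V .$$

Note that $\mu\epsilon'=o(\kappa)$. Among the atoms of $S_+$, only $a_{i_+}$ can correlate with $e_1$, and that correlation is $O(\kappa\epsilon)$. By Prop. 3(b) and (5), we can write $e_1=K\mathbf u'+e_+$. Here $\mathbf u'$ is supported on $S_+$, $\|\mathbf u'\|\le C\ell^{2\nu}\kappa\epsilon$, and $e_+$ is orthogonal to $\{a_i\}_{i\in S_+}$.

The vector $\mathbf c_+=\mathbf c_-+\mu\mathbf v+\mathbf u'$ is supported on $S_+$, has the signs $s_i$ there, and has residual $r+e_+$. Its slack off $S$ is again at least $\zeta_i/2$. Also

$$v_{i_-}\langle a_{i_-},e_+\rangle=\langle K\mathbf v,e_+\rangle=\epsilon'\langle w,e_+\rangle\ge\kappa\epsilon'/3 .$$

Since $v_{i_-}\to-1$, the slack at $i_-$ is at least $\kappa\epsilon'/4$. Hence $\mathbf c_+$ is a minimizer.

Both minimizers are unique, because $K$ is injective on $S_\pm$ and all other slacks are positive. At $i_-$, one is zero and the other is at least $A$.

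(b) Let $\mathbf c^j_\pm$ be the iterates, $G_j^\pm$ their excess costs, and $\Delta^j=\mathbf c_+^j-\mathbf c_-^j$. Monotonicity of the subdifferential of $\|\cdot\|_1$ gives

$$\|\Delta^j\|_\Lambda^2\le\langle\Delta^j,(\Lambda-K^*K)\Delta^{j-1}\rangle+2\kappa\langle K^*w,\Delta^j\rangle .$$

As $0\preceq\Lambda-K^*K\preceq\Lambda$, it follows that

$$\|\Delta^j\|_\Lambda^2\le\|\Delta^{j-1}\|_\Lambda^2+4\kappa\langle K^*w,\Delta^j\rangle . \tag{9}$$

The key point is that the forcing $K^*w$ is small wherever the slack is small. It vanishes on $S_-$, equals $\epsilon'$ at $i_+$, and is at most $C\zeta_i$ in magnitude off $S$. Off $S$, both problems have slack at least $\zeta_i/2$, so (2) bounds that part of the inner product by the excess costs. All iterates have norm at most $C\sqrt\ell$, since $\|\mathbf c_\pm\|^2\le C\ell$. Therefore

$$\langle K^*w,\Delta^j\rangle\le C(G_j^++G_j^-)+C\epsilon\sqrt\ell .$$

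By (3), $\sum_{j\ge1}G_j^\pm\le C\ell$. Summing (9) up to $k\le1/\epsilon$ gives $\|\Delta^k\|^2\le C\kappa\ell$. This is at most $1/4$ if $\kappa_0$ is small.

(c) Let $\mathbf d=\mathbf c-\mathbf c_\pm$, and let $\mathbf d'$ be its part off $S_\pm$. By (2), the excess cost is at least $\frac12\|K\mathbf d\|^2+\kappa\epsilon'\|\mathbf d'\|_1/C$. By Prop. 3(b) and (5), $\|\mathbf d\|\le C\ell^\nu(\|K\mathbf d\|+\|\mathbf d'\|_1)$. The claim follows from these two inequalities. ∎

We remark that $K$ has smallest singular value at least $\ell^{-\nu}/C$ on the supports of $\mathbf c_\pm$. The spectral radius in [1, Cor. 1] would thus suggest a time scale polynomial in $\ell$. For at least one of the two observations, the actual delay is exponential in $\ell$.

### C. Probability of the Slow Observations

Let $\mathsf P$ be the law of white Gaussian noise of variance $\sigma^2$ on $\Omega$.

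*Lemma 2:* For every $\beta>0$ there is $A$ such that, for each fixed $R$, all large $\ell$ and $\kappa\le1$,

$$\mathsf P(\mathcal Z)\ge(\kappa/C)^Ce^{-\beta\ell}.$$

Here $C$ may depend on $R$.

*Proof:* The components of the noise in $V$ and in its complement are independent. The complement has bounded dimension, which accounts for the factor $(\kappa/C)^C$.

The component in $V$ is $K\mathbf u$, where $\mathbf u$ has covariance $\sigma^2\Sigma^{-1}$ and $\Sigma$ is the Gram matrix of $\{a_i\}_{i\in S_-}$. For $t>0$, its density is at least $\det(\mathrm{Id}+t\Sigma^{-1})^{-1/2}$ times the Gaussian density with covariance $\sigma^2(\Sigma+t\,\mathrm{Id})^{-1}$. The latter law has coordinate variances at most $\sigma^2/t$.

Šidák's inequality [21] states that a centered Gaussian vector lies in a symmetric box with probability at least the product of the marginal probabilities. Hence, for a standard Gaussian $\xi$,

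$$\Pr(\|\mathbf u\|_\infty\le A)\ge\det(\mathrm{Id}+t\Sigma^{-1})^{-1/2}\,\Pr\big(|\xi|\le A\sqrt t/\sigma\big)^{|I|}. \tag{10}$$

Let $\Theta$ be the $|I|\times|I|$ Toeplitz matrix with symbol $|H(\omega)|^2$. By Prop. 3(b) and the min-max principle, the $j$th smallest eigenvalue of $\Sigma$ is at least $1/C_1$ times that of $\Theta$. The constant $C_1$ does not depend on $A$. Therefore

$$\det(\mathrm{Id}+t\Sigma^{-1})\le\det(\Theta+C_1t\,\mathrm{Id})/\det\Theta .$$

Szegő's limit theorem [22] applies to nonnegative integrable symbols with integrable logarithm. It states that the log determinant divided by the size tends to the mean of the logarithm of the symbol. So the logarithm of the last ratio, divided by $|I|$, tends to

$$\frac1{2\pi}\int_0^{2\pi}\log\Big(1+\frac{C_1t}{|H(\omega)|^2}\Big)d\omega .$$

This integral tends to zero with $t$, by dominated convergence. Choosing $t$ small and then $A$ large makes the right side of (10) at least $e^{-\beta\ell}$. ∎

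*Proof of Theorem 2:* Fix $\beta$ and the corresponding $A$. The frame is shift invariant, so the window may be placed anywhere in $[1,N]$. Let $q<q'$ be the points at distance $R$ from the core.

If the data on $\Omega$ have the form (8), they contribute at most $CA^2/R+\kappa^2$ to each of $X_q^2$ and $X_{q'}^2$. The data outside $\Omega$ contribute at most $C/R$ in expectation. We can thus fix $R$ so that, for large $\ell$, the following holds with probability at least $1/2$ over the outside data: $q$ and $q'$ are quiet for all window data of the form (8). Condition on such outside data. Then Prop. 4, with $P=P(q,q')$, describes the iterates and all minimizers of the full problem on $P$.

Given $k$, take the least sufficiently large $\ell$ with $b^\ell\ge k$, and set $\kappa=\kappa_0/\ell$. Then $b^\ell\le Ck$. By Prop. 4(a) and (b), for each $z\in\mathcal Z$, at least one of $y_\pm$ has $|d^k_{i_-}|\ge1/4$. One of the two signs therefore works on a set $\mathcal Z'$ with $\mathsf P(\mathcal Z')\ge\mathsf P(\mathcal Z)/2$.

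The corresponding observations occur when the noise on $\Omega$ lies in $\mathcal Z'+h$, where

$$h=r+K\mathbf c^\circ\pm\kappa w-(Hx)1_\Omega .$$

The Cauchy–Schwarz inequality, applied to the Gaussian likelihood ratio, gives $\mathsf P(\mathcal Z'+h)\ge\mathsf P(\mathcal Z')^2e^{-\|h\|^2/\sigma^2}$. So, with probability at least

$$(\kappa/C)^C\exp\big(-2\beta\ell-\|h\|^2/\sigma^2\big), \tag{11}$$

the window contributes at least $1/16$ to $\|\mathbf d^k\|^2$. In (11) we take the larger of the two values of $\|h\|$. On the same event, Prop. 4(c) shows that the window contributes at least $1/(Ck\ell^{2\nu+1})$ to $G_k$. Contributions from disjoint windows add.

(i) Take $\beta=1$. For any bounded $x$ we have $\|h\|^2\le C\ell$, so (11) is at least $k^{-C}/C$. For large $N$ there are at least $N/(C\ell)$ disjoint windows. This proves (1).

(ii) Take $\beta$ with $2\beta<\Gamma\log b$, and let $x_\ell=x'+T\mathbf c^\circ$. These signals are bounded independently of $\ell$ and $R$, so $R$ can be chosen as above.

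Draw large values of $\ell$ independently, with probabilities proportional to $\ell^{-3}$. Lay the corresponding windows end to end on the positive axis, each carrying its signal $x_\ell$. By the strong law of large numbers, there is a realization $x$ in which, for every such $\ell$, the windows of type $\ell$ have limiting frequency at least $\ell^{-3}/C$ per sample. Fix this $x$.

On these windows, Prop. 3(e) gives $\|h\|\le C$. Hence (11) is at least $\ell^{-C}k^{-2\beta/\log b}/C$. As $\ell\le C\log(2k)$, the powers of $\ell$ are absorbed, and (1) follows.

(iii) Take $\beta=1$ and $\kappa=\sqrt\epsilon$, with the least sufficiently large $\ell$ such that $\kappa\le1/(4\mathcal L)$. The outputs of $\mathcal A$ for the two observations differ by at most $2\kappa\mathcal L\le1/2$. This replaces Prop. 4(b). All minimizers agree at $i_-$, so the argument for (i) applies to the distance from the set of minimizers. It gives the lower bound $e^{-C\ell}\ge\mathcal L^{-C}/C$. ∎

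## VI. Convergence in the Time Domain

Inequality (6) bounds the time-domain error by the coefficient error. We now prove a converse that involves no condition number.

*Proposition 5:* On any segment, for $k\ge2+CY^4$,

$$\|\mathbf d^k\|\le C(Y+\sqrt\ell)\sum_{j\ge k}\|K\mathbf d^j\| .$$

*Proof:* If $c_i^j\ne0$, the thresholding step gives

$$\lambda\operatorname{sgn}c_i^j=\eta_i-(K^*K\mathbf d^{j-1})_i-\alpha_i(c_i^j-c_i^{j-1}). \tag{12}$$

By (2)–(4), the last two terms total at most $\lambda/2$ in magnitude for $j\ge k$. For such $j$, every nonzero $c_i^j$ has the sign of $\eta_i$, and $|\eta_i|\ge\lambda/2$.

Let $\mathbf u=\mathbf c^{j+1}-\mathbf c^j$ with $j\ge k$. If $\eta_iu_i>0$, then $c_i^{j+1}\ne0$. In that case (12) and $|\eta_i|\le\lambda$ give $\alpha_i|u_i|\le|(K^*K\mathbf d^j)_i|$. Therefore

$$\frac\lambda2\|\mathbf u\|_1\le\sum_i|\eta_iu_i|=2\sum_i(\eta_iu_i)_+-\langle r^*,K\mathbf u\rangle\le C\sqrt\ell\,\|K\mathbf d^j\|+Y\|K\mathbf u\| .$$

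Since $K\mathbf u=K\mathbf d^{j+1}-K\mathbf d^j$, summing over $j\ge k$ proves the claim. ∎

*Proof of Theorem 3:* Fix $0<t<1/4$. By (4) and Prop. 2, the segments with $\ell+Y>k^t$ contribute $O(k^{-p})$ to either error per sample, for every $p$. Applying (6) to the other segments gives, for $j\ge2k$,

$$E_x(j)\le Ck^{2\nu t-1}E_c(k)+O(k^{-p}).$$

Letting $t\to0$ yields $\gamma_x\ge\gamma_c+1$.

For large $k$, Prop. 5 applies to the segments with $\ell+Y\le k^t$. We have $\|K\mathbf d^j\|\le C\|T\mathbf d^j\|$, so Minkowski's inequality gives

$$E_c(k)^{1/2}\le Ck^t\sum_{j\ge k}E_x(j)^{1/2}+O(k^{-p}).$$

If $E_x(k)=O(k^{-a})$ with $a>2$, then $E_c(k)=O(k^{2-a+2t})$. Letting $t\to0$ yields $\gamma_x\le\gamma_c+2$. If $\gamma_x\le2$, this inequality is immediate. ∎

## VII. Frames With Arbitrarily Slow Convergence

*Proof of Theorem 4:* Put $\rho=3/4$ and $u_n=(\delta_n-\rho\delta_{n+1})/\tau$. The steps are admissible because $\|K\|^2<14$. Starting from $r(0)=1$, define

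$$r(n+1)=\frac{r(n)-s_n\tau}{\rho},\qquad s_n=\begin{cases}1,&r(n)>\rho-\tau\\-1,&\text{otherwise.}\end{cases}$$

This sequence stays in $(-1,1]$, and $r(n+1)=1$ exactly when $r(n)=\rho-\tau$. Call $\tau$ a *tie* if this ever happens.

Ties are dense. Indeed, on an interval without ties, induction shows that each $r(n)$ is continuous in $\tau$ and each $s_n$ is constant. Then $1=\tau\sum_{n\ge0}s_n\rho^n$ throughout the interval, which is impossible.

Fix a tie $\tau_0$, and let $m\ge1$ be the first index with $r(m)=1$. Keep $r$ on $[0,m]$. Set $r(-1)=1/2$, $r(m+1)=2/3$, $r(m+2)=1/3$, and $r=0$ elsewhere. The atoms $\delta_0,\delta_m,u_0,\dots,u_{m-1}$ have correlations $1,1,s_0,\dots,s_{m-1}$ with $r$. All other correlations are less than one in magnitude. We have the relation

$$\delta_0=\rho^m\delta_m+\tau\sum_{n=0}^{m-1}\rho^nu_n , \tag{13}$$

which shows that $\sum_{n<m}s_n\rho^n=(1-\rho^m)/\tau_0>0$.

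Now vary $\tau$ slightly, adjusting $r$ on $[0,m]$ so that $\langle u_n,r\rangle=s_n$ still holds. By (13), for $\tau>\tau_0$ we can have $r(0)=1>r(m)$. For $\tau<\tau_0$ we can have $r(m)=1>r(0)$.

Take $N=m+4$, with the samples relabeled $-1,\dots,m+2$. Let $y$ range over a small ball around $r+\delta_0+2\sum_{n<m}s_nu_n$, evaluated at $\tau_0$. The atoms $u_0,\dots,u_{m-1}$, together with either $\delta_0$ or $\delta_m$, form a basis on $[0,m]$. By (13), the expansion of $y-r$ on $[0,m]$ in either basis has the same signs as the correlations above.

The optimality conditions therefore hold, with residual equal to $r$ on $[0,m]$ and to $y$ elsewhere. For $\tau\ne\tau_0$ near $\tau_0$, the minimizer is unique. Its coefficient on $\delta_0$ is at least $1/2$ for $\tau>\tau_0$, and is zero for $\tau<\tau_0$.

Fix $k$. The coefficient of $\mathbf c^k$ on $\delta_0$ is continuous in $(y,\tau)$. At $\tau_0$, one of the events that it is at least $1/4$ or at most $1/4$ carries at least half the probability of the ball. Hence $E_c(k)\ge p(\tau_0)>0$ on an open interval with endpoint $\tau_0$. The interval depends on $k$, but $p(\tau_0)$ does not.

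Choosing $k$ with $\epsilon_k<p(\tau_0)$, we see that for every $k_0$ the set

$$\{\tau:\ E_c(k)>\epsilon_k\text{ for some }k\ge k_0\}$$

has dense interior. Baire's theorem completes the proof. ∎

## VIII. Conclusion

We studied SISTA on one-dimensional noisy signals of unbounded length. For the undecimated Haar Parseval frame with two or more stages, the expected coefficient error and excess cost each lie between two powers of the iteration count, whatever admissible steps are chosen. The lower bounds come from near ties between long combinations of atoms, which the final linear rate does not detect. For every FIR frame, the time-domain exponent exceeds the coefficient exponent by between one and two. This gives a precise form to the null space explanation suggested in [1].

Several questions remain open. We have not computed the exponents. Our lower bound uses the structure and normalization of the Haar frame, so for the double-density frame of [1] we have only Theorems 1 and 3. The decomposition of Section III is specific to one dimension, and we make no claim for images.

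## References

[1] İ. Bayram and I. W. Selesnick, "A subband adaptive iterative shrinkage/thresholding algorithm," *IEEE Trans. Signal Process.*, vol. 58, no. 3, 2010.

[2] I. Daubechies, M. Defrise, and C. De Mol, "An iterative thresholding algorithm for linear inverse problems with a sparsity constraint," *Commun. Pure Appl. Math.*, vol. 57, no. 11, 2004.

[3] C. Vonesch and M. Unser, "A fast thresholded Landweber algorithm for wavelet-regularized multidimensional deconvolution," *IEEE Trans. Image Process.*, vol. 17, no. 4, 2008.

[4] R. R. Coifman and D. L. Donoho, "Translation-invariant de-noising," in *Wavelets and Statistics*. Springer, 1995.

[5] A. Beck and M. Teboulle, "A fast iterative shrinkage-thresholding algorithm for linear inverse problems," *SIAM J. Imag. Sci.*, vol. 2, no. 1, 2009.

[6] J. M. Bioucas-Dias and M. A. T. Figueiredo, "A new TwIST: Two-step iterative shrinkage/thresholding algorithms for image restoration," *IEEE Trans. Image Process.*, vol. 16, no. 12, 2007.

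[7] K. Bredies and D. A. Lorenz, "Linear convergence of iterative soft-thresholding," *J. Fourier Anal. Appl.*, vol. 14, 2008.

[8] G. Garrigos, L. Rosasco, and S. Villa, "Thresholding gradient methods in Hilbert spaces: Support identification and linear convergence," arXiv:1712.00357.

[9] J. Bolte, T. P. Nguyen, J. Peypouquet, and B. Suter, "From error bounds to the complexity of first-order descent methods for convex functions," *Math. Program.*, vol. 165, 2017.

[10] S. Tao, D. Boley, and S. Zhang, "Local linear convergence of ISTA and FISTA on the LASSO problem," *SIAM J. Optim.*, vol. 26, no. 1, 2016.

[11] H. Lu and J. Yang, "On the geometry and refined rate of primal-dual hybrid gradient for linear programming," arXiv:2307.03664.

[12] L. Chizat, "Convergence rates of gradient methods for convex optimization in the space of measures," arXiv:2105.08368.

[13] A. Agarwal, S. Negahban, and M. J. Wainwright, "Fast global convergence of gradient methods for high-dimensional statistical recovery," *Ann. Statist.*, vol. 40, no. 5, 2012.

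[14] Y. Li and Y. Singer, "The well tempered Lasso," arXiv:1806.03190.

[15] R. B. Griffiths, "Nonanalytic behavior above the critical point in a random Ising ferromagnet," *Phys. Rev. Lett.*, vol. 23, 1969.

[16] E. B. Davies, "Explicit constants for Gaussian upper bounds on heat kernels," *Amer. J. Math.*, vol. 109, 1987.

[17] A. M. Garsia, "Arithmetic properties of Bernoulli convolutions," *Trans. Amer. Math. Soc.*, vol. 102, 1962.

[18] I. Daubechies, R. A. DeVore, C. S. Güntürk, and V. A. Vaishampayan, "A/D conversion with imperfect quantizers," *IEEE Trans. Inf. Theory*, vol. 52, no. 3, 2006.

[19] S. Boucheron, G. Lugosi, and P. Massart, *Concentration Inequalities*. Oxford Univ. Press, 2013.

[20] A. Schrijver, *Theory of Linear and Integer Programming*. Wiley, 1986.

[21] Z. Šidák, "Rectangular confidence regions for the means of multivariate normal distributions," *J. Amer. Statist. Assoc.*, vol. 62, 1967.

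[22] U. Grenander and G. Szegő, *Toeplitz Forms and Their Applications*. Univ. California Press, 1958.
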